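\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\hil}{\mathcal{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bT}{\tilde{\mathbf{K}}}
\newcommand{\new}{\mathrm{new}}

\title{A Short Proof of the Stability of\\ Koopman-based Estimation of Mutual Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coupling between synchronizing oscillators can be learned from time series by means of Koopman operators. Hashimoto, Ikeda, Nakao, and Kawahara introduced a method of this kind. Their main theorem bounds the sensitivity of one training step to the data, uniformly in the number of harmonics in the model. We give a short, self-contained proof of this theorem. Each entry of the gradient is a quadratic form in a single eigenvector, and one exact identity controls the change of this form. No eigenvector expansion or Jacobian estimate is needed. For $N\ge2$ oscillators, the argument also lowers a prefactor $2N$ in the bound to $4$, and it covers two dependences on the data that the original calculation leaves out.
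\end{abstract}

\section{Introduction}
Weakly coupled oscillators are commonly described by their phases alone, with a coupling function that records how each oscillator speeds up or slows down the others~\citep{kuramoto84}. When the equations of motion are unknown, this function has to be learned from observations, for instance by fitting its first $M$ harmonics~\citep{tokuda19}. One then wants to know how errors in the observations affect the fitted coefficients. \citet{donmez26}, for example, bound such errors for a reconstruction from noisy time series.

\citet{hinak} introduced the Koopman generalized multiparameter eigenvalue (KGME) approach, in which each harmonic is represented by its own eigenvector of an estimated Koopman operator. Their main result (Theorem~5 there) bounds the effect of a perturbation of the data on one step of gradient descent, with a constant that does not involve $M$. The proof imports a first-order expansion of the whole eigenvector matrix, which \citet{bamieh22} obtains from analytic perturbation theory and a Sylvester equation. It then estimates the residual of the loss, its Jacobian, and the perturbations of both. We know of no other proof.

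In this paper, we estimate one scalar instead. An entry of the gradient has the form $2\bar\lambda u^*Hu$, where $(\lambda,u)$ is an eigenpair and $H$ is an explicit matrix. The change of $H$ is bounded by the triangle inequality. The change of the eigenpair is read off from the perturbed eigenvalue equation, written in the unperturbed eigenbasis.

The latter device is classical. It is the usual route to the theorem of \citet{bauer60}, and \citet{eisenstat98} give the corresponding bound for eigenvectors; see \citet{greenbaum20} for a survey of the first-order theory. Controlling an eigenvalue and its eigenvector by one sum of squares is the idea of the combined bounds of \citet{li07} and \citet{chen25}. What we add is the reduction to a quadratic form, and a splitting of its increment under which the change of the factor $\bar\lambda$ costs nothing.

The paper makes two contributions (see Table~\ref{tab:summary}):
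\begin{itemize}
\item We prove the stability theorem by matrix algebra and the triangle inequality, without citing any perturbation result.
\item We obtain a constant that is smaller by the factor $N/2$, while allowing every data-dependent term of the loss to vary.
\end{itemize}
The original statement leaves the scaling of the eigenvectors and the size of the eigenvalues implicit. We fix both in Subsection~\ref{subsec:conv}, and Appendix~\ref{ap:examples} shows that they cannot be left free.

\begin{table}[t]
\centering
\caption{The two proofs. The constant $C$ is defined in Eq.~\eqref{eq:C}.}\label{tab:summary}
\smallskip
\begin{tabular}{c|c|c}
\hline
 & \citet{hinak} & This paper\\
\hline
Spectral tool & expansion of all eigenvectors & the identity~\eqref{eq:identity}\\
Objects estimated & residual and Jacobian & one quadratic form\\
Coefficient of $\epsilon\eta D_U^2C$, $P$ fixed & $2N$ & $2$\\
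Coefficient of $\epsilon\eta D_U^2C$, $P$ varying & not treated & $4$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
We recall the setting of \citet{hinak}. Norms of matrices and operators are operator norms, and $^*$ denotes the adjoint.

\subsection{Weakly interacting oscillators}
Let $\dot X=F(X)$ have a limit cycle of frequency $\omega$ that attracts an open set $\Omega$. We observe $N\ge2$ coupled copies
\[
\dot X_i=F(X_i)+\sum_{k=1}^NG_{i,k}(X_i,X_k),\qquad G_{i,k}(x,x)=0,
\]
at intervals of length $\Delta t$.

\subsection{Koopman operator}
Let $\tilde K$ and $K$ be the operators of composition with the time-$\Delta t$ maps of the single and the coupled system. They are taken to be bounded on reproducing kernel Hilbert spaces $\tilde\hil$ and $\hil$ of functions $\Omega\to\mathbb C$ and $\Omega^N\to\mathbb C^N$, respectively. We regard $\tilde\hil$ as a subspace of $\hil$ by identifying $v$ with $(x_1,\dots,x_N)\mapsto[v(x_1),\dots,v(x_N)]$. The phase of an oscillator is the argument of an eigenfunction $\varphi\in\tilde\hil$ with $\tilde K\varphi=\mathrm e^{\sqrt{-1}\omega\Delta t}\varphi$.

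The only consequence of the dynamics that we use is
\begin{equation}\label{eq:norms}
\|\tilde K\|\ge1,\qquad\|K\|\ge1.
\end{equation}
The first inequality is immediate. For the second, take $x=(z,\dots,z)$ with $\varphi(z)\ne0$. The coupling vanishes along the orbit of $x$, so $(K^m\varphi)(x)$ has the same nonzero norm for all $m$. Evaluation at $x$ is continuous, and hence $K^m\not\to0$.

\section{KGME approach}
The KGME approach describes the effect of oscillator $k$ on oscillator $i$ through the $j$th harmonic by a parameter $a^j_{i,k}\in\mathbb C$, for $j=1,\dots,M$. Up to a constant factor, the coupling function of oscillator $i$ is modeled as
\[
\sum_{j=1}^M\arg\bigg(\sum_{k=1}^Na^j_{i,k}\mathrm e^{\sqrt{-1}j(\theta_k-\theta_i)}\bigg),\qquad\theta_i=\arg\varphi(X_i).
\]
This form arises by taking arguments in the generalized multiparameter eigenvalue equation~\citep[Theorem~3]{hinak}. Our concern is how the parameters are trained.

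\subsection{Practical computations}
\paragraph{Problem formulation}
A late part $S_1$ and an early part $S_2$ of a time series $S$ determine isometries $Q_{S_1}:\mathbb C^n\to\tilde\hil$ and $Q_{S_2}:\mathbb C^{n_2}\to\hil$. Their construction plays no role here. Set
\[
\bT=Q_{S_1}^*\tilde KQ_{S_1},\qquad\bK=Q_{S_2}^*KQ_{S_2},\qquad P=Q_{S_2}^*Q_{S_1}.
\]
Write $\bT=U\Lambda W^*$, where $W^*U=I$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ has distinct diagonal entries. Let $u_l$ and $w_l$ be the columns of $U$ and $W$, and let
\[
\alpha_S=\max_{l\ne m}\frac1{|\lambda_l-\lambda_m|}.
\]
The eigenvalues are numbered so that $\lambda_j$ estimates $\mathrm e^{\sqrt{-1}j\omega\Delta t}$ for $j\le M$.

\paragraph{Optimization}
Let $A^j=[a^j_{i,k}]_{i,k}$, and let $B_{i,k}=E_{i,k}\otimes I$ act on $\mathbb C^n$, where $E_{i,k}$ are the $N\times N$ matrix units. Then $\sum_{i,k}a^j_{i,k}B_{i,k}=A^j\otimes I$. The loss and the gradient step with learning rate $\eta>0$ are
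\begin{equation}\label{eq:loss}
L(S)=\sum_{j=1}^M\big\|\bK Pu_j-\lambda_jP(A^j\otimes I)u_j\big\|^2,\qquad
a^{\new,j}_{S,i,k}=a^j_{S,i,k}-\eta(\nabla L(S))^j_{i,k}.
\end{equation}
The gradient in a complex variable $a$ is $\partial/\partial\operatorname{Re}a+\sqrt{-1}\,\partial/\partial\operatorname{Im}a$. For real parameters one takes its real part, so the bounds below hold in that case as well.

\subsection{Conventions on the eigenpairs}\label{subsec:conv}
A prime marks an object computed from a perturbed time series $S'$. Throughout, we use the following conventions.
\begin{itemize}
\item[(C1)] The perturbed eigenvectors are numbered and scaled so that $w_j^*u_j'=1$ for $j\le M$.
\item[(C2)] We have $|\lambda_j|\le1$ for $j\le\max\{M,2\}$. In particular, $\alpha_S\ge1/|\lambda_1-\lambda_2|\ge1/2$.
\end{itemize}
Convention (C1) is the normalization of the expansion on which the original proof rests; see Eqs.~(15) and~(19) of \citet{bamieh22}. Rescaling $u_j'$ by $1+O(\epsilon^2)$ would affect only the remainder in the theorem. As for (C2), \citet[Subsection~3.3]{hinak} describe the selected eigenvalues as unimodular, and their proof uses $|\lambda_j|\le1$. Thus, for $M\ge2$, we assume nothing beyond what that proof uses. For $M=1$, (C2) also concerns a second eigenvalue, and the stated bound can fail without this (Appendix~\ref{ap:examples}). Remark~\ref{rem:general} gives the bound that holds without (C2).

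\section{Stability analysis of the KGME approach}
Given $D_A,D_U,D_W>0$, put
\begin{equation}\label{eq:C}
\kappa=D_UD_W,\qquad h=\|K\|+D_A,\qquad C=1+N+\kappa D_A+2h\kappa\alpha_S.
\end{equation}
The $O(\epsilon^2)$ terms below are valid for $\epsilon\le1/(2\kappa\alpha_S)$. Their constants depend only on $\eta$, $N$, $\|K\|$, $D_A$, $D_U$, $D_W$, and $\alpha_S$.

\begin{theorem}\label{thm:main}
Suppose that $\|A^j\|\le D_A$, $\|U\|\le D_U$, and $\|W\|\le D_W$ for both $S$ and $S'$, and that
\[
\|Q_{S_1}-Q_{S_1'}\|\le\frac{\epsilon}{2\|\tilde K\|},\qquad
\|Q_{S_2}-Q_{S_2'}\|\le\frac{\epsilon}{2\|K\|},\qquad
|a^j_{S,i,k}-a^j_{S',i,k}|\le\epsilon
\]
for all $i,j,k$. Then
\[
|a^{\new,j}_{S,i,k}-a^{\new,j}_{S',i,k}|\le\epsilon+4\epsilon\eta D_U^2C+O(\epsilon^2).
\]
If $P'=P$, the coefficient $4$ can be replaced by $2$.
\end{theorem}

Theorem~5 of \citet{hinak} is the same inequality with $2N$ in place of $4$, so it follows from $N\ge2$. When $P$ is held fixed, as in their calculation, their bound follows even in the uncoupled case $N=1$. Neither the leading term nor the remainder involves $j$ or $M$.

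The spectral part of the proof is the following lemma. Both proofs are given in full in Appendix~\ref{ap:proofs}.

\begin{lemma}\label{lem:form}
Suppose that $\|U\|,\|U'\|\le D_U$, $\|W\|\le D_W$, and $\|\bT'-\bT\|\le\epsilon$. Fix $j\le M$ and write $\lambda,u,\lambda',u'$ for $\lambda_j,u_j,\lambda_j',u_j'$. Then $|\lambda'-\lambda|\le\kappa\epsilon$, and every $n\times n$ matrix $H$ satisfies
\[
|\bar\lambda'u'^*Hu'-\bar\lambda u^*Hu|\le2D_U^2\|H\|\big(\kappa\alpha_S\epsilon+O(\epsilon^2)\big).
\]
\end{lemma}

\subsection{Comparison to the proof with the eigenvector expansion}
The original proof bounds an entry of the gradient through the Frobenius norm of a Jacobian with $N^2$ columns, which produces the prefactor $N$. An entry involves only one of these columns. Writing it out removes the prefactor, together with the separate estimates for the residual and the Jacobian. Likewise, an entry involves only one eigenvector, so no bound on $\|U-U'\|$ is needed.

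The original calculation also uses the same $P$ for $S$ and $S'$, and it omits the factor $\lambda_j$ when comparing the two Jacobians. Both depend on the data. In our proof, the change of $P$ accounts for the passage from $2$ to $4$. The change of the factor $\bar\lambda_j$ is included in Lemma~\ref{lem:form}, whose leading term is what the standard first-order bound gives for the change of $u_j$ alone.

\section{Conclusion}
The KGME step is stable because each entry of its gradient is a quadratic form in one eigenvector. The other harmonics do not appear in that form, which explains the independence of $M$. The constant then follows from the eigenvalue equation and the triangle inequality.

\begin{thebibliography}{10}
\bibitem[Bamieh(2022)]{bamieh22}
Bamieh, B. A tutorial on matrix perturbation theory (using compact matrix notation). arXiv:2002.05001, 2022.

\bibitem[Bauer and Fike(1960)]{bauer60}
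Bauer, F.~L. and Fike, C.~T. Norms and exclusion theorems. \emph{Numerische Mathematik}, 2:137--141, 1960.

\bibitem[Chen and Xu(2025)]{chen25}
Chen, X.~S. and Xu, H. Combined perturbation bounds for eigenstructure of Hermitian matrices and singular structure of general matrices. arXiv:2509.10688, 2025.

\bibitem[D\"onmez and Rink(2026)]{donmez26}
D\"onmez, B. and Rink, B. Reconstructing resonant phase oscillator interactions from noisy time series. arXiv:2605.08993, 2026.

\bibitem[Eisenstat and Ipsen(1998)]{eisenstat98}
Eisenstat, S.~C. and Ipsen, I.~C.~F. Relative perturbation results for eigenvalues and eigenvectors of diagonalisable matrices. \emph{BIT Numerical Mathematics}, 38:502--509, 1998.

\bibitem[Greenbaum et~al.(2020)]{greenbaum20}
Greenbaum, A., Li, R.-C., and Overton, M.~L. First-order perturbation theory for eigenvalues and eigenvectors. \emph{SIAM Review}, 62:463--482, 2020.

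\bibitem[Hashimoto et~al.(2022)]{hinak}
Hashimoto, Y., Ikeda, M., Nakao, H., and Kawahara, Y. Operator-theoretic analysis of mutual interactions in synchronized dynamics. arXiv:2208.06186, first posted in 2022. Numbering refers to the version with this title.

\bibitem[Kuramoto(1984)]{kuramoto84}
Kuramoto, Y. \emph{Chemical Oscillations, Waves, and Turbulence}. Springer, 1984.

\bibitem[Li and Sun(2007)]{li07}
Li, W. and Sun, W. Combined perturbation bounds: I. Eigensystems and singular value decompositions. \emph{SIAM Journal on Matrix Analysis and Applications}, 29:643--655, 2007.

\bibitem[Tokuda et~al.(2019)]{tokuda19}
Tokuda, I., Levnajic, Z., and Ishimura, K. A practical method for estimating coupling functions in complex dynamical systems. \emph{Philosophical Transactions of the Royal Society A}, 377:20190015, 2019.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs}\label{ap:proofs}

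\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $i,j,k$ and drop the index $j$. Only the $j$th summand of the loss~\eqref{eq:loss} contains $a_{i,k}$, so the corresponding entry of the gradient is
\[
g=2\bar\lambda\,u^*Hu,\qquad H=B_{i,k}^*P^*\big(\lambda P(A\otimes I)-\bK P\big).
\]
Since $\|B_{i,k}\|$, $\|P\|$, and $|\lambda|$ are at most $1$, we have $\|H\|\le h$.

Isometries satisfy $\|Q'^*KQ'-Q^*KQ\|\le2\|K\|\,\|Q'-Q\|$. Hence $\|\bK'-\bK\|\le\epsilon$, and similarly $\|\bT'-\bT\|\le\epsilon$, so Lemma~\ref{lem:form} applies. The entrywise hypothesis gives $\|A'-A\|\le N\epsilon$. Replacing $\bK$, $A$, $P$, and finally $\lambda$ in $H$ by their primed versions, we get
\[
\|H'-H\|\le\epsilon+N\epsilon+p+\kappa D_A\epsilon,\qquad p:=2h\|P'-P\|.
\]
By Eq.~\eqref{eq:norms}, $\kappa\ge\|W^*U\|=1$, and $2\alpha_S\ge1$,
\[
p\le\bigg(\frac h{\|K\|}+\frac h{\|\tilde K\|}\bigg)\epsilon\le(1+D_A+h)\epsilon\le C\epsilon.
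\]
Using $|\lambda'|\le1+\kappa\epsilon$, $\|u'\|\le D_U$, and Lemma~\ref{lem:form}, we conclude that
\begin{align*}
|g'-g|&\le2\,|\bar\lambda'u'^*(H'-H)u'|+2\,|\bar\lambda'u'^*Hu'-\bar\lambda u^*Hu|\\
&\le2D_U^2(C\epsilon+p)+O(\epsilon^2).
\end{align*}
The updated parameters differ by at most $\epsilon+\eta|g'-g|$. Both claims follow, because $p\le C\epsilon$ in general and $p=0$ if $P'=P$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:form}]
Write $\lambda'=\lambda+\mu$ and $u'=U(e_j+d)$, where $e_j$ is the $j$th standard basis vector. By (C1), $d_j=0$. From $\bT'u'=\lambda'u'$ and $W^*\bT=\Lambda W^*$, we have
\begin{equation}\label{eq:identity}
\mu e_j+(\lambda'I-\Lambda)d=W^*(\bT'-\bT)u'.
\end{equation}
The right-hand side has norm at most $\kappa\epsilon$, and the two terms on the left are orthogonal. Thus $|\mu|\le\kappa\epsilon$, and so $|\lambda'-\lambda_l|\ge\gamma:=\alpha_S^{-1}-\kappa\epsilon$ for $l\ne j$. Taking norms in Eq.~\eqref{eq:identity} now gives $|\mu|^2+\gamma^2\|d\|^2\le\kappa^2\epsilon^2$. Since $0<\gamma\le2$,
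\begin{equation}\label{eq:joint}
\sqrt{|\mu|^2/4+\|d\|^2}\le\delta:=\kappa\epsilon/\gamma=\kappa\alpha_S\epsilon+O(\epsilon^2).
\end{equation}
We expand the form and assign half of the term $\bar\mu u^*Hu$ to each side of $H$:
\[
\bar\lambda'u'^*Hu'-\bar\lambda u^*Hu
=\Big(\frac\mu2e_j+\lambda d\Big)^{*}U^*Hu+u^*HU\Big(\frac{\bar\mu}2e_j+\bar\lambda d\Big)+r,
\]
where $r=\bar\mu\,d^*U^*Hu+\bar\mu\,u^*HUd+\bar\lambda'd^*U^*HUd$. Since $d\perp e_j$ and $|\lambda|\le1$, both vectors in parentheses have norm at most $\delta$ by Eq.~\eqref{eq:joint}. Since $|\mu|\le2\delta$, $\|d\|\le\delta$, and $|\lambda'|\le2$, we have $|r|\le6D_U^2\|H\|\delta^2$. The modulus of the difference is therefore at most $2D_U^2\|H\|(\delta+3\delta^2)$.
\end{proof}

\begin{remark}\label{rem:general}
Without (C2), replace $\alpha_S$ throughout by $\max\{\alpha_S,1/2\}$, and put $\rho=\max\{1,|\lambda_j|\}\le\|\tilde K\|$. Eq.~\eqref{eq:joint} is unchanged. The bounds on $\|H\|$, $\|H'-H\|$, $|\lambda'|$, and the two vectors in parentheses each grow by at most a factor $\rho$. Hence Theorem~\ref{thm:main} holds with $4\rho^2$ in place of $4$, and with a remainder that also depends on $\rho$. In particular, uniformity in $j$ and $M$ does not require (C2).
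\end{remark}

\section{Role of the conventions}\label{ap:examples}
This appendix is not used in the proofs. It shows that the norm hypotheses alone imply neither our bound nor the original one. The examples are given at the level of operators, and we do not claim that they come from particular oscillators. We take $N=n=2$ and $M=1$, and $g$ is the $(1,1)$-entry of the gradient.

\paragraph{Scaling of the eigenvector}
Take $S'=S$ and $A'=A$ with $g\ne0$, and let $u_1'=u_1/2$ and $w_1'=2w_1$. For suitable $D_A,D_U,D_W$, the norm hypotheses hold for every $\epsilon>0$, yet $g'=g/4$.

\paragraph{Size of the selected eigenvalue}
On $\mathbb C^2$, let $K$ and all the isometries be the identity, and let $\tilde K=\operatorname{diag}(R,-R)$, $A=0$, and $A'=\epsilon E_{1,1}$. With $U=U'=I$ and $D_A=D_U=D_W=1$, we have $g'-g=2R^2\epsilon$, whereas $C=4+2/R$. Both bounds fail for large $R$.

\paragraph{The second eigenvalue when $M=1$}
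On $\mathbb C^3$, let $K=RI$, $A=A'=0$, and
\[
\tilde K=\begin{pmatrix}1&0&-R\\0&R&0\\-R&0&0\end{pmatrix},\qquad
Q_{S_1}=Q_{S_2}=Q_{S_2'}=[e_1,e_2],\qquad Q_{S_1'}=[e_1\cos t+e_3\sin t,\ e_2].
\]
Then $\bT=\operatorname{diag}(1,R)$ and $\bT'=\operatorname{diag}(\cos^2t-R\sin2t,\,R)$. The norm hypotheses hold with $U=U'=I$, $D_A=D_U=D_W=1$, and $\epsilon=2(R+1)t$. Convention (C1) holds, and $|\lambda_1|,|\lambda_1'|\le1$ for small $t>0$. However, $g=-2R$ and $g'=-2R\lambda_1'\cos^2t$, so
\[
g'-g=\frac{2R^2}{R+1}\,\epsilon+O(\epsilon^2),\qquad C=4+\frac{2(R+1)}{R-1}.
\]
Again both bounds fail for large $R$.

\end{document}
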